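# Tight Memory Bounds for Mining Top-K Frequent Items with Flexible Sliding Windows

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The max-frequency of an item is its largest relative frequency in a suffix of a stream. Lam and Calders showed that a deterministic algorithm which reports the top-$k$ items under this measure exactly must have room for a record of each of the $m$ items. We determine the memory requirement up to a constant factor. Consider streams of length at most $n$, and let $2\le k<m$ and $n\ge16m$. Exact answers need $\Theta((mn)^{2/3})$ bits if $m\le\sqrt n$, and $\Theta(n\log(2m^2/n))$ bits otherwise. Answers with relative error $\varepsilon$ need $\Theta(m\varepsilon^{-1/2}\log n)$ bits, provided that $0<\varepsilon\le1/400$ and $n\ge(m/\varepsilon)^2$. The lower bounds hold for randomized algorithms that report only an unordered set of items. The matching algorithms are deterministic and assume nothing about the data distribution. The approximate one uses a fixed table that depends only on $\varepsilon$ and is not counted as memory.

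**Categories and Subject Descriptors:** H.2.8 [Database applications]: Data mining

**General Terms:** Algorithms, Theory

**Keywords:** Data streams, max-frequency, top-k items, space complexity

## 1. INTRODUCTION

A system that monitors search terms or network addresses should be able to say at any moment which items are popular, without storing the stream. Popularity is often measured in a window of fixed length, but one length rarely suits all items. The max-frequency of Calders, Dexters and Goethals [7, 8] lets each item use the suffix of the stream in which it is most frequent. This paper asks how much memory is needed to find the $k$ items of highest max-frequency. Throughout, $m$ is the number of items and $n$ bounds the stream length.

Earlier work on this question is of two kinds. The first studies a particular summary, which stores the positions where an optimal window may still begin. These positions are called *borders*. For a single item their worst-case number has order $n^{2/3}$, attained by streams built from Farey fractions [7, 9]. Borders, and the equivalent convex hulls, have also been used to speed up change point detection [16, 17]. The size of one summary, however, does not bound the memory of other algorithms, especially when they need only name the best items.

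The second kind studies the top-$k$ query itself, and the closest work is that of Lam and Calders [14]. Their Lemma 2 shows that a deterministic algorithm with room for only $m-1$ items cannot answer all top-2 queries. They also construct streams with order $\sqrt{mn}$ borders, leave the upper bound for many items open, and give a pruning algorithm whose guarantee needs a known item distribution. We know of no later improvement of their lower bound. For approximate answers on arbitrary streams, one exponential histogram [10] per item gives an upper bound of $O(m\varepsilon^{-1}\log^2n)$ bits.

For $2\le k<m$ and $n\ge16m$, this paper contributes the following:

- The largest possible total number of borders is $\Theta(\min\{n,(mn)^{2/3}\})$.
- Every exact algorithm, even a randomized one, needs $\Omega((mn)^{2/3})$ bits if $m\le\sqrt n$, and $\Omega(n\log(2m^2/n))$ bits otherwise. Thus three items already force $\Omega(n^{2/3})$ bits. At the stream length $\Theta(m^2)$ used in [14], the bound rises from $m$ records to $\Omega(m^2)$ bits.
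- A deterministic algorithm matches these bounds with $O(\log n)$ amortized time per arrival.
- For $0<\varepsilon\le1/400$ and $n\ge(m/\varepsilon)^2$, relative error $\varepsilon$ needs $\Theta(m\varepsilon^{-1/2}\log n)$ bits, not counting a fixed table that depends only on $\varepsilon$.

Section 2 fixes the model. Section 3 states the main theorems, counts the borders and proves the lower bounds. Section 4 presents the matching algorithms, and Section 5 concludes.

## 2. BACKGROUND AND PRELIMINARIES

A stream is a sequence over a known set of $m$ items. Table 1 lists the notation. Logarithms have base 2, and all hidden constants are absolute.

**Table 1: Notation**

| Notation | Meaning |
|---|---|
| $S_t$ | the first $t$ elements of $S$ |
| $count(a,S)$ | the number of occurrences of $a$ in $S$ |
| $a^j$ | $j$ consecutive copies of $a$ |
| age of a position | the length of the suffix that starts there |

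**DEFINITION 1 (MAX-FREQUENCY).** *$MF(a,S)$ is the maximum of $count(a,U)/|U|$ over the nonempty suffixes $U$ of $S$.*

If $a$ occurs in $S$, the maximum is attained by a suffix that starts with $a$.

**DEFINITION 2 (ANSWERS).** *An $\varepsilon$-answer for $S$ is a set $A$ of $k$ items such that $(1+\varepsilon)MF(a,S)\ge MF(b,S)$ for all $a\in A$ and $b\notin A$. A $0$-answer is called exact.*

An algorithm knows $m,n,k,\varepsilon$ and reads a stream of length at most $n$ once. The time of the query is not announced. For every fixed stream, its answer must be correct with probability at least $2/3$. It uses $s$ bits if it has at most $2^s$ states between arrivals. In the lower bounds it also gets a clock and a string of random bits for free. The cases $k=1$ and $k=m$ are trivial, the former because the latest item has max-frequency 1.

**THEOREM 1 (CALDERS ET AL. [7]).** *A position $j$ holding $a$ is a border of $a$ in $S_t$ if and only if $a$ has a lower relative frequency in every block ending at $j-1$ than in every block starting at $j$.*

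This criterion can serve as the definition of a border, and we use it in geometric form. The *hull* of $a$ in $S_t$ is the lower convex hull of the points $(i,count(a,S_i))$ for $0\le i\le t$. An edge is a vector $(q,p)$, with length $q\ge1$ and count $p\ge0$. The slopes $p/q$ increase strictly from left to right. Position $j$ is a border exactly when an edge with $p\ge1$ starts at $j-1$. The slope of the last edge is $MF(a,S_t)$.

The approximate algorithm uses the following covering bound.

**THEOREM 2 (BRONSHTEIN [5]; SEE ALSO [12, THEOREM 3.2]).** *There is a constant $C$ with the following property. For $0<\delta<2$, the concave 1-Lipschitz functions $[0,1]\to[0,2]$ can be divided into at most $2^{C/\sqrt\delta}$ classes, each of diameter at most $\delta$ in the supremum norm.*

For $\delta\ge2$, one class suffices.

## 3. THEORETICAL RESULTS

Define
$$
\Phi(m,n)=\begin{cases}(mn)^{2/3}&\text{if }m^2\le n,\\ n\log(2m^2/n)&\text{if }m^2>n.\end{cases}
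$$

**THEOREM 3.** *Let $2\le k<m$ and $n\ge16m$. The least memory of an exact top-$k$ algorithm, deterministic or randomized, is $\Theta(\Phi(m,n))$ bits.*

**THEOREM 4.** *Let $2\le k<m$, $0<\varepsilon\le1/400$ and $n\ge(m/\varepsilon)^2$. The least memory of an algorithm giving $\varepsilon$-answers, deterministic or randomized, is $\Theta(m\varepsilon^{-1/2}\log n)$ bits.*

Theorem 3 follows from Lemmas 5 and 7. Theorem 4 follows from Lemmas 6, 9 and 10.

### 3.1 Counting the Borders of All Items

We first build streams in which many items have many borders at once. The items appear in rounds, whose ages are given by a schedule.

**DEFINITION 3 (SCHEDULES).** *A schedule is a sequence of integers $X(1),\dots,X(T)$ with*
$$X(1)=0,\qquad X(y+1)-X(y)\ge2m,\qquad X(T)\le4m(T-1).$$
*For $D\ge2$, round $y$ is $D$-exposed if there are coprime positive integers $p,q$ with $p\le T$ and $3m\le q/p\le4m$ such that $g(j)=qj-pX(j)$ satisfies*
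$$g(y)\ge g(y')+2+2p(D-2)\quad\text{for all }y'\ne y.\tag{1}$$

For an exposed round we have $g(y)\ge g(1)=q\ge3mp$. Hence
$$g(y)-2p\theta\ge2\quad\text{for }1\le\theta\le m-1.\tag{2}$$

The first case of the next proof sorts primitive vectors by slope. This device goes back to Jarník [13] and also underlies the Farey streams of [7].

**LEMMA 1.** *Let $m\ge3$ and $n\ge16m$. There are a schedule with $16mT\le n$ and a power of two $D$ with $2\le D\le m-1$ such that the number $E$ of $D$-exposed rounds satisfies*
$$mE=\Omega(\min\{n,(mn)^{2/3}\}),\qquad mE\log D=\Omega(\Phi(m,n)).$$

**PROOF.** *Case 1: $n\ge48m^2$.* Let $D=2$ and $F=\lfloor(n/(48m^2))^{1/3}\rfloor$. List the reduced fractions in $[3m,4m)$ with denominator at most $F$ as $q_1/p_1<\dots<q_V/p_V$. Then $V=m\sum_{p\le F}\varphi(p)$, where $\varphi$ is Euler's function. The reciprocals of the squared primes sum to less than $1/2$, so at least half of the pairs in $\{1,\dots,F\}^2$ are coprime. Therefore $mF^2/4\le V\le mF^2$. Also $V\ge m\ge3$.

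Set $Y_0=1$ and $X(Y_0)=0$, and define
$$Y_i=Y_{i-1}+2p_i,\qquad X(Y_i)=X(Y_{i-1})+2q_i,\qquad T=Y_V.$$
For $Y_{i-1}<y<Y_i$, put $X(y)=X(Y_i)-2m(Y_i-y)$. This is a schedule because $3mp_i\le q_i\le4mp_i$. Moreover $T\le1+2mF^3\le3mF^3$, so $16mT\le n$.

Fix $1\le i<V$, and let $q/p$ be the reduced form of $(q_i+q_{i+1})/(p_i+p_{i+1})$. It lies strictly between $q_i/p_i$ and $q_{i+1}/p_{i+1}$, and $p\le T$. The difference
$$g(Y_j)-g(Y_{j-1})=2(qp_j-pq_j)$$
is at least 2 for $j\le i$, and at most $-2$ for $j>i$. For $Y_{j-1}<y<Y_j$,
$$g(y)=g(Y_j)-(q-2mp)(Y_j-y)\le g(Y_j)-2.$$
So $Y_i$ is 2-exposed. It follows that $mE\ge m(V-1)=\Omega(m^2F^2)=\Omega((mn)^{2/3})$.

*Case 2: $n<48m^2$ and $m\ge8$.* Let $T=\min\{\lfloor n/(16m)\rfloor,\lfloor m/8\rfloor\}$, so that $T\ge n/(768m)$. Let $D$ be the largest power of two not exceeding $m/(4T)$. Then $2\le D\le m/4$ and $D>m/(8T)\ge2m^2/n$. The sequence
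$$X(y)=3m(y-1)+2D(y-1)^2$$
is a schedule. For round $y$, choose $p=1$ and $q=3m+4D(y-1)\le4m$. Then
$$g(y)-g(y')=2D(y-y')^2\ge2D\quad\text{for }y'\ne y,$$
so every round is $D$-exposed. Thus $mE\ge n/768$ and $\log D\ge\max\{1,\log(2m^2/n)\}$. Both claims follow, since $\Phi\le n$ when $m^2\le n$.

*Case 3: $n<48m^2$ and $m<8$.* Here $m$ and $n$ are bounded. Take $T=1$ and $D=2$. The only round is exposed, with $p=1$ and $q=3m$. $\square$

To turn a schedule into a stream, choose a filler item $f$ and $d\le m-1$ other items, called *data items*. For every round $y$, choose a bijection $\pi_y$ from the data items to the *slots* $1,\dots,d$. In a stream of length $4mT$, put each data item $a$ at the ages
$$x_a(y)=X(y)+2\pi_y(a),\qquad y=1,\dots,T,\tag{3}$$
and put $f$ everywhere else. Since $2d<2m$, the rounds fit and do not overlap. So $x_a(y)$ is the age of the $y$-th most recent $a$.

**LEMMA 2.** *For $m\ge3$ and $n\ge16m$, the largest total number of borders in a stream of length at most $n$ is $\Theta(\min\{n,(mn)^{2/3}\})$.*

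**PROOF.** Give an edge $(q,p)$ the *weight* $w=q+mp$. The lengths sum to at most $n$ for each item, and the counts sum to at most $n$ over all items. So the total weight is at most $W=2mn$.

The edges of one item are distinct. Hence at most $m\cdot(v/m)\cdot v=v^2$ edges, over all items, have $p\ge1$ and weight at most $v$. Consequently,
$$\text{the $i$-th lightest edge with $p\ge1$ has weight at least }\sqrt i.\tag{4}$$
If there are $B$ borders, then $\frac23B^{3/2}\le\sum_{i\le B}\sqrt i\le2mn$. Thus $B\le(3mn)^{2/3}$, and clearly $B\le n$.

For the lower bound, use Lemma 1 and (3), with $d=m-1$ and all $\pi_y$ equal. Fix a data item $a$ and an exposed round $y$. By (1) and (2), the quantity $q\cdot count(a,U)-p|U|$ has a unique maximum over all suffixes $U$, including the empty one, at $|U|=x_a(y)$. That suffix begins at a hull vertex, so its first position is a border. This gives $(m-1)E$ borders. $\square$

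### 3.2 The Space Requirement for Randomized Exact Algorithms

We now show that top-$k$ queries can read the information held in the borders. The first tool is the standard augmented indexing argument [4, 15].

**LEMMA 3.** *Let $P(z)$, for $z\in\{0,1\}^R$, be streams of equal length. Suppose that for each $i$, the bits $z_1,\dots,z_{i-1}$ determine an item $a$ and a continuation $Q$ such that*

- *$|P(z)Q|\le n$, and*
- *every valid answer for $P(z)Q$ contains $a$ if $z_i=1$ and omits $a$ if $z_i=0$.*

*Then every algorithm uses at least $R/13$ bits.*

**PROOF.** Take $z$ uniformly at random. Let $\Sigma$ be the state after $P(z)$, and let $\omega$ be the random string. Given $\Sigma,\omega,z_1,\dots,z_{i-1}$, we can resume the algorithm on $Q$ and guess $z_i$ with error probability at most $1/3$. Write $H_2$ for binary entropy. The chain rule and Fano's inequality give
$$s\ge I(z;\Sigma\mid\omega)=\sum_i\bigl(1-H(z_i\mid\Sigma,\omega,z_1,\dots,z_{i-1})\bigr)\ge(1-H_2(1/3))R\ge R/13.\qquad\square$$

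The second tool is a continuation that compares one item with a chosen fraction. For $a\ne f$, pick an item $r\notin\{a,f\}$ and distinct items $b_1=f,b_2,\dots,b_{k-1}$ outside $\{a,r\}$. This is possible because $2\le k<m$. For positive integers $\alpha,L,p,q$ with $q\ge3mp$ and $L\ge\alpha+q$, define the *probe*
$$Q=a^{\alpha}\,f^{L-\alpha-q}\,r^{p}\,f^{q-p-k+1}\,b_1\cdots b_{k-1}.$$
Its length is $L$.

**LEMMA 4.** *Let $x_c(y)$ be the age in a stream $P$ of the $y$-th most recent occurrence of $c$, and let $x_c(0)=0$. Suppose that*
$$\frac{p+y}{L+x_c(y)}\le\frac pq\quad\text{for all }c\notin\{a,f\}\text{ and }1\le y\le count(c,P).\tag{5}$$
*Then*
$$MF(a,PQ)=\max_{0\le y\le count(a,P)}\frac{\alpha+y}{L+x_a(y)}.\tag{6}$$
*For $0\le\varepsilon\le1$, every $\varepsilon$-answer for $PQ$ contains $a$ if $MF(a,PQ)>(1+\varepsilon)p/q$. Every $\varepsilon$-answer omits $a$ if $(1+\varepsilon)MF(a,PQ)<p/q$.*

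**PROOF.** The best suffix for $a$ within $Q$ is $Q$ itself. The suffixes that start at an $a$ in $P$ give the other terms of (6).

Each $b_i$ has max-frequency at least $1/(k-1)>2p/q$. The best suffix for $r$ within $Q$ has frequency $p/q$, so (5) gives $MF(r,PQ)=p/q$. By (5), all remaining items other than $a$ have max-frequency at most $p/q$.

In the first case, the $k$ items $a,b_1,\dots,b_{k-1}$ exceed every other item by a factor greater than $1+\varepsilon$, so they form the only $\varepsilon$-answer. In the second case, an answer containing $a$ would omit one of $r,b_1,\dots,b_{k-1}$, contrary to Definition 2. $\square$

**LEMMA 5.** *For $2\le k<m$ and $n\ge16m$, every exact algorithm uses $\Omega(\Phi(m,n))$ bits.*

**PROOF.** Take the schedule and $D$ from Lemma 1. Let $d=D\lfloor(m-1)/D\rfloor$. Since $d\ge D$ and $d\ge m-D$, we have $d\ge m/2$. Split the data items into groups of size $D$. Give each group its own interval of $D$ slots, the same in all rounds.

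*Encoding.* In rounds that are not exposed, use a fixed order. In an exposed round, order each group as follows. Pair its items by name. One bit per pair says whether its first item goes to the lower half of the interval (bit 1) or to the upper half (bit 0). Its partner goes to the other half. Then treat both halves recursively.

Over all groups and exposed rounds this uses
$$R=E\cdot\frac d2\log D=\Omega(\Phi(m,n))$$
bits. List them so that the bits of each split precede those of its two halves. Let $P(z)$ be the resulting stream (3).

The bits before $z_i$ determine an exposed round $y$, an item $a$ and a slot $\theta$ such that
$$z_i=1\iff\pi_y(a)\le\theta.$$
Both $\theta$ and $\theta+1$ lie in the interval of the group of $a$. Hence
$$\theta-\pi_{y'}(a)\le D-2\quad\text{for every round }y'.\tag{7}$$

*The probe.* Take $p,q,g$ from Definition 3 for round $y$, and let $\tau=g(y)-2p\theta-1$. By (2), $1\le\tau\le qT$. As $p$ and $q$ are coprime, there is an integer $L$ with
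$$8mT<L\le8mT+q,\qquad pL\equiv\tau\pmod q.$$
Put $\alpha=(pL-\tau)/q$. This integer is positive because $pL>2qT$. Also $\alpha\le L/(3m)$ and $q\le4mp\le4mT<L/2$. So $L\ge\alpha+q$, and the probe is defined.

The total length is at most $4mT+12mT\le n$. Condition (5) holds because its left side is at most $2T/L<1/(4m)\le p/q$.

*Decoding.* The term of (6) with index $y'$, minus $p/q$, has the same sign as
$$qy'-px_a(y')-\tau.$$
There are three cases:

- For $y'=0$, this is $-\tau<0$.
- For $y'\notin\{0,y\}$, it is $g(y')-g(y)+2p(\theta-\pi_{y'}(a))+1$, which is at most $-1$ by (1) and (7).
- For $y'=y$, it is $2p(\theta-\pi_y(a))+1$, which is positive if $z_i=1$ and negative if $z_i=0$.

Thus $MF(a,P(z)Q)>p/q$ if $z_i=1$, and $MF(a,P(z)Q)<p/q$ if $z_i=0$. Lemma 4 with $\varepsilon=0$ and Lemma 3 finish the proof. $\square$

### 3.3 The Space Requirement for Approximate Algorithms

For approximate answers, each hidden bit must move a max-frequency by a factor greater than $1+\varepsilon$. We encode a bit by choosing between an arc of a parabola and its chord, as in the packing construction of Guntuboyina and Sen [12]. We do this for every data item and at logarithmically many scales.

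**LEMMA 6.** *Under the assumptions of Theorem 4, every algorithm giving $\varepsilon$-answers uses $\Omega(m\varepsilon^{-1/2}\log n)$ bits.*

**PROOF.** Let $N=\lfloor\sqrt{n/(8m)}\rfloor$. Under the assumptions, $N\ge\frac15\sqrt{n/m}$. Let $M\ge1$ be the largest power of two not exceeding $1/(20\sqrt\varepsilon)$. For each $j$ with $4M\le2^j\le N/2$, divide $[2^j,2^{j+1}]$ into $M$ equal intervals. Since
$$N/(4M)\ge\sqrt{\varepsilon n/m}\ge n^{1/4},$$
there are $\Omega(\varepsilon^{-1/2}\log n)$ intervals. Each has the form $[u-w,u+w]$, where $u$ is an integer, $w\ge2$ is even, and
$$5\sqrt\varepsilon\le1/(4M)\le w/u\le1.$$

*Encoding.* Name the data items $1,\dots,m-1$, and use one bit for every pair of a data item and an interval. For integers $0\le y\le N$, define
$$v_a(y)=\begin{cases}2uy-u^2+w^2&\text{if $y$ lies in an interval $[u-w,u+w]$ whose bit for $a$ is 0,}\\ y^2&\text{otherwise.}\end{cases}$$
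The two formulas agree at $y=u\pm w$. So $v_a$ is strictly increasing, $v_a(y)\ge y^2$, and $v_a(N)=N^2$.

In a stream $P(z)$ of length $mN^2$, put $a$ at the ages $x_a(y)=mv_a(y)-a$ for $1\le y\le N$, and put $f$ elsewhere. Different data items use different residues modulo $m$, so there are no collisions.

*The probe.* To read the bit of $a$ and $[u-w,u+w]$, take
$$p=1,\quad q=2um,\quad\alpha=3u,\quad L=m\Lambda+a,\quad\text{where }\Lambda=7u^2-w^2/2.$$
Then $q\ge3m$ and $\alpha+q\le L\le7mN^2$. So the probe is defined, and the total length is at most $n$. Condition (5) holds because
$$L+x_c(y)\ge m(\Lambda-1+y^2)\ge m(2u+u^2+y^2)\ge q(1+y).$$

*Decoding.* Put
$$\rho(y)=\frac{6u^2+2uy}{\Lambda+v_a(y)}.$$
By (6), $\rho(u)\le q\cdot MF(a,P(z)Q)\le\max_{0\le y\le N}\rho(y)$.

If the bit is 1, then
$$\rho(u)=\frac{8u^2}{8u^2-w^2/2}>1+\frac{w^2}{16u^2}>1+\varepsilon.$$

If the bit is 0, then $v_a(y)\ge2uy-u^2+\max\{w^2,(y-u)^2\}$ for all $y$. Hence
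$$\frac1{\rho(y)}-1\ge\frac{\max\{w^2,(y-u)^2\}}{2(6u^2+2uy)}.$$
For $y\le3u$, the right side is at least $w^2/(24u^2)>\varepsilon$. For $y>3u$, it is at least $(4y^2/9)/(8y^2/3)=1/6>\varepsilon$. Thus $(1+\varepsilon)MF(a,P(z)Q)<1/q$.

Lemmas 4 and 3 now apply. $\square$

## 4. ALGORITHMS WITH OPTIMAL MEMORY

### 4.1 An Exact Summary

The summary of [7] keeps counters for every border. When $m\le\sqrt n$, this can cost a factor $\log n$ more than Lemma 5 requires. Estimates for the number of convex lattice polygons and vector partitions [3, 6] suggest that the factor is avoidable. We give an explicit code that avoids it and can be updated quickly.

Each item keeps its hull as a stack of edges, together with the time $t_a$ up to which the hull is current. Algorithm 1 is the usual update of such a stack. The saving comes from the way the stack is stored.

**Algorithm 1** *PackedSummary*

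```
Append(a, q, p):
   if q = 0 then return
   while the stack of a has a top edge of slope ≥ p/q do
      pop that edge and add it to (q, p)
   push (q, p)

when a arrives at time t:
   Append(a, t − 1 − t_a, 0);  Append(a, 1, 1);  t_a ← t

on a query at time t:
   for every item a do  Append(a, t − t_a, 0);  t_a ← t
   report k items whose top edges have the largest slopes
```

Only the top edge is stored in full. Let $(q,p)$ be any other edge, let $(q',p')$ be its successor, and let $w,w'$ be their weights as in Lemma 2. We store the two positive integers
$$\delta=p'q-pq',\qquad\zeta=\lceil\kappa w/w'\rceil,\qquad\text{where }\kappa=\gcd(q',p').$$
Each is written in Elias's gamma code [11], which uses at most $1+2\log x$ bits for an integer $x$.

These two numbers and $(q',p')$ determine $(q,p)$. Indeed, the integer solutions of $p'q-pq'=\delta$ form a progression with difference $(q',p')/\kappa$, and each step raises $\kappa w/w'$ by exactly 1. Using the extended Euclidean algorithm, a push or a pop therefore takes $O(\log n)$ operations on words of $O(\log n)$ bits.

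**LEMMA 7.** *For $m\le n$, PackedSummary gives exact answers using $O(\Phi(m,n))$ bits, including working memory. Its amortized time is $O(\log n)$ per arrival and $O(m\log n)$ per query.*

**PROOF.** At a query, the slopes of the top edges are the max-frequencies, so the answer is exact. Each call of Append pushes at most once, and every pop is charged to a push. This gives the time bounds.

Suppose that at some moment $B\ge1$ edges are coded. Sums and products below run over these edges. Their successors are distinct and have positive counts, so $B\le n$. By (4),
$$\prod w'\ge\sqrt{B!}\ge(B/e)^{B/2}.$$
Also $\sum w\le W$ and $\sum w'\le W$, where $W=2mn$. The inequality of arithmetic and geometric means gives
$$\prod\frac{w+w'}{w'}\le\left(\frac{4eW^2}{B^3}\right)^{B/2}.\tag{8}$$

Next, $\delta=ww'\xi$, where $\xi=p'/w'-p/w>0$. Since $0\le p/w<1/m$ for every edge, the values $\xi$ of one item telescope to at most $1/m$. So $\sum\xi\le1$. Applying the same inequality to $w$, $w'$ and $\xi$ gives
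$$\prod\delta\le\left(\frac{W^2}{B^3}\right)^B.\tag{9}$$

As $\kappa$ divides $\delta$, we have $\zeta\le\delta(w+w')/w'$. By (8) and (9), the total code length is at most
$$2B+4\sum\log\delta+2\sum\log\frac{w+w'}{w'}\le5B\log\frac{27m^2n^2}{B^3}.$$
The right side increases with $B$ up to $B=(3/e)(mn)^{2/3}$, where it has its maximum $O((mn)^{2/3})$. If $m^2>n$, that point exceeds $n$. In this case $B\le n$ gives the bound $5n\log(27m^2/n)$. In both cases the code length is $O(\Phi)$.

Store each stack as a linked list of chunks of $\Theta(\log n)$ bits, and reuse freed chunks. The pointers cost a constant factor. Top edges, times, partly filled chunks and working memory add $O(m\log n)$ bits. This is $O(\Phi)$, because $\Phi\ge mn^{1/4}$ when $m\le n^{3/4}$, and $\Phi\ge\frac12n\log n$ otherwise. $\square$

### 4.2 An Approximate Summary

Let $0<\varepsilon\le1$ and $\eta=\varepsilon/32$. Each item is summarized separately. We use blocks of geometrically growing size, as in [10], and simplify after every merge, as in [1]. A position may take part in about $\log n$ merges. To keep their errors from accumulating, we cut both the time axis and the count axis, and choose a tolerance that grows geometrically under merges in either direction.

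#### 4.2.1 The Codebook

For a finite nonempty planar set $K$ and $\lambda>0$, write
$$\sigma_K(\lambda)=\max_{(x,y)\in K}(\lambda x-y).$$
Call such a set $K\subseteq[0,1]^2$ *aligned* if its largest first coordinate and its smallest second coordinate are multiples of $\eta$. The next proof applies Theorem 2 on subintervals with varying tolerances, a technique used by Dryanov [2] and in [12].

**LEMMA 8.** *There is a family of $2^{O(1/\sqrt\eta)}$ aligned sets, containing $\{(0,0)\}$, such that every aligned $K$ has a representative $K'$ in the family with*
$$|\sigma_K(\lambda)-\sigma_{K'}(\lambda)|\le\eta\sqrt\lambda\quad\text{for all }\lambda>0.$$

**PROOF.** Let $x^*$ and $y^*$ be the two extreme coordinates of $K$, and put
$$G(\lambda)=\lambda x^*-y^*-\sigma_K(\lambda)=\min_{(x,y)\in K}\bigl(\lambda(x^*-x)+(y-y^*)\bigr).$$
This function is concave and nondecreasing, and $0\le G(\lambda)\le\min\{1,\lambda\}$. Its slope to the right of $2^j$ is therefore at most $\min\{1,2^j\}/2^j$. So for every integer $j$, the function
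$$G_j(s)=\frac{G(2^j(1+s))}{\min\{1,2^j\}},\qquad0\le s\le1,$$
belongs to the family in Theorem 2. Apply that theorem to $G_j$ with tolerance $\delta_j=\eta2^{|j|/2}$, using a single class when $\delta_j\ge2$.

The *type* of $K$ consists of $x^*$, $y^*$ and the classes of all the $G_j$. The logarithm of the number of types is at most
$$2\log(1+1/\eta)+C\sum_{j\in\mathbb Z}\delta_j^{-1/2}=O(1/\sqrt\eta).$$
For two sets of the same type and $2^j\le\lambda\le2^{j+1}$, the values $\sigma(\lambda)$ differ by at most
$$\min\{1,2^j\}\,\delta_j=\eta2^{j/2}\le\eta\sqrt\lambda.$$
Choose one set of each type, and add $\{(0,0)\}$. $\square$

This *codebook* depends only on $\varepsilon$. It is a fixed part of the algorithm and holds no information about the stream.

#### 4.2.2 Cells and Merges

A dyadic interval of integers has the form $\{i2^j,\dots,(i+1)2^j-1\}$ with $i,j\ge0$. Let $\Pi(t)$ consist of the maximal dyadic intervals $I$ with $t-\max I\ge|I|$. They partition $\{0,\dots,t-1\}$.

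By maximality, every $I\in\Pi(t)$ satisfies $|I|\le t-\max I<3|I|$. So $\Pi(t)$ has at most two intervals of each length. The defining inequality remains true as $t$ grows. Hence $\Pi(t+1)$ arises from $\Pi(t)$ by adding $\{t\}$ and then merging sibling intervals.

Suppose that item $a$ has occurred $c$ times by time $t$. Represent its $i$-th occurrence, at position $j$, by the *point* $(j-1,i-1)$. If $c\ge1$, then
$$MF(a,S_t)=\max_{\text{points }(x,y)}\frac{c-y}{t-x}.\tag{10}$$

A *cell* is a product $I\times J$ with $I\in\Pi(t)$ and $J\in\Pi(c)$. It has width $\ell=|I|$, height $h=|J|$, and local coordinates
$$\bigl((x-\min I)/\ell,\ (y-\min J)/h\bigr).$$
A cell is *occupied* if it contains a point. For every occupied cell we store the index of one codebook set, interpreted in local coordinates. We write $K$ for the true points of the cell and $\widetilde K$ for the stored set in global coordinates.

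**Algorithm 2** *CellSummary*, for one item $a$

```
when an element arrives:
   add {t} to the time partition
   if the element is a then
      add {c} to the count partition
      store {(0,0)} for the cell {t} × {c};  c ← c + 1
   t ← t + 1
   merge siblings, one pair at a time, until the partitions
   are Π(t) and Π(c); for each occupied cell a merge creates:
      unite the stored sets of its (at most two) occupied halves
      express the union in the new local coordinates
      round the coordinate on the merged axis down to a multiple of η
      store the representative given by Lemma 8
```

The set passed to Lemma 8 is aligned. On the merged axis this is due to the rounding. On the other axis the local coordinates are unchanged, and the extreme value comes from one of the aligned halves.

At a query, call $\lambda>0$ *accepted* if some occupied cell has $c-\lambda t+\sigma_{\widetilde K}(\lambda)\ge0$. The estimate for $a$ is the supremum of the accepted values, or 0 if $c=0$. The algorithm reports $k$ items with the largest estimates.

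#### 4.2.3 Accuracy and Memory Analysis

**LEMMA 9.** *For $0<\varepsilon\le1$, CellSummary gives an $\varepsilon$-answer on every stream at every time.*

**PROOF.** Fix $\lambda>0$. We claim that every occupied cell of width $\ell$ and height $h$ satisfies
$$|\sigma_K(\lambda)-\sigma_{\widetilde K}(\lambda)|\le\eta\,\Delta(\ell,h),\qquad\Delta(\ell,h)=2\lambda\ell+2h+4\sqrt{\lambda\ell h}.\tag{11}$$
A new cell has error zero.

Consider a merge that doubles the width. The value of $\sigma$ on a union is the maximum of its values on the parts, so the union has error at most $\eta\Delta(\ell,h)$. Rounding adds at most $2\eta\lambda\ell$. Up to a common additive term, $\sigma(\lambda)$ in global coordinates equals $h\,\sigma(2\lambda\ell/h)$ in the new local coordinates. So passing to the representative adds at most $\eta\sqrt{2\lambda\ell h}$. Since $4+\sqrt2<4\sqrt2$,
$$\Delta(\ell,h)+2\lambda\ell+\sqrt{2\lambda\ell h}\le\Delta(2\ell,h).$$
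When the height doubles, the same argument gives
$$\Delta(\ell,h)+2h+\sqrt{2\lambda\ell h}\le\Delta(\ell,2h).$$
This proves (11).

Every true point $(x,y)$ of a cell has $t-x\ge\ell$ and $c-y\ge h$. Also $\Delta(\ell,h)\le4(\lambda\ell+h)$. So, for every such point, the error in (11) is at most
$$4\eta\bigl(\lambda(t-x)+(c-y)\bigr).$$

Let $\gamma=(1+4\eta)/(1-4\eta)$. If $\lambda\le MF(a,S_t)/\gamma$, then the point attaining (10) satisfies
$$(1-4\eta)(c-y)\ge(1+4\eta)\lambda(t-x),$$
so $\lambda$ is accepted. Conversely, if a cell accepts $\lambda$, then its point attaining $\sigma_K(\lambda)$ satisfies
$$(1+4\eta)(c-y)\ge(1-4\eta)\lambda(t-x),$$
so $\lambda\le\gamma\,MF(a,S_t)$.

Every estimate is therefore within a factor $\gamma$ of the max-frequency. If $a$ is reported and $b$ is not, then $MF(b,S_t)\le\gamma^2MF(a,S_t)$. Finally, $\gamma^2\le(1+2\varepsilon/7)^2\le1+\varepsilon$. $\square$

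**LEMMA 10.** *For $0<\varepsilon\le1$, CellSummary keeps $O(m\varepsilon^{-1/2}\log n)$ bits between arrivals.*

**PROOF.** Fix an item. The integers $t$ and $c$ determine both partitions. The points increase in both coordinates, so the occupied cells form a monotone chain of at most $|\Pi(t)|+|\Pi(c)|=O(\log n)$ cells. Writing the successive differences of their row and column numbers in unary takes $O(\log n)$ bits in total. By Lemma 8, each cell also stores an index of $O(\varepsilon^{-1/2})$ bits. Summing over the $m$ items gives the bound. $\square$

## 5. CONCLUSIONS AND FUTURE WORK

For $2\le k<m$ and $n\ge16m$, exact top-$k$ mining under the max-frequency measure needs $\Theta(\Phi(m,n))$ bits. Neither randomization nor a smaller $k$ saves more than a constant factor. Allowing relative error $\varepsilon\le1/400$ brings the requirement down to $\Theta(m\varepsilon^{-1/2}\log n)$ bits when $n\ge(m/\varepsilon)^2$, but the dependence on the number of items is then still linear.

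Two questions remain. We have not determined the cost of approximation when $n<(m/\varepsilon)^2$. Also, the codebook of CellSummary may have exponentially many entries in $\varepsilon^{-1/2}$, so a practical version needs an explicit code in its place. Neither algorithm has been evaluated experimentally.
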